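# PQR without Anchor Data: Inverse Reinforcement Learning when Doing Nothing Leaves No Record

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor-action methods identify a reward function through one action with known reward, usually doing nothing. They learn from the steps at which this action is taken, but logs often omit those steps. We study demonstrations from which every anchor step has been deleted, with no count or time stamp left behind. The reward can still be identified. With known transitions we give a necessary and sufficient condition. With unknown transitions and logs from every initial state, it suffices that doing nothing changes the state. The $Q$-function is then determined by a Bellman equation on the remaining records, with a discount factor that may be negative.

We also determine when the deletion is costly. Let the agent discount by $\gamma$ and do nothing with probability at most $\bar p$. Uniformly over state spaces, $\epsilon^{-2+o(1)}$ restarts of the agent suffice for accuracy $\epsilon$ if and only if $\bar p\le(1+\gamma)/2$. For forward simulation, we find the exact exponent on both sides of this threshold.

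## 1 Introduction

Inverse reinforcement learning (IRL) infers a reward function from demonstrations. Many rewards explain the same behavior, so an identifying assumption is needed. The Policy-$Q$-Reward (PQR) method of Geng et al. (2020) assumes an ***anchor action*** whose reward is known, such as not selling a good or not entering a market. Its $Q$-function step is trained only on the time steps at which the agent takes this action.

However, doing nothing often leaves no record. Sales data omit customers who do not buy (Talluri and van Ryzin, 2004). A manager's decision to change nothing is unobservable (Blevins, 2025). Imitation learning pipelines deliberately filter out idle steps (Baker et al., 2022; Kim et al., 2024). If all such steps are missing, the empirical probability of the anchor is zero and the $Q$-function step has no training data. Can an anchor that is never observed still identify the reward?

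In a static choice problem it cannot, because the data do not reveal how often the agent declined to act. In a dynamic problem the state keeps moving while the agent is idle. This work shows that the ***gap*** between the end of one record and the start of the next can determine both how often the anchor is taken and what it does. Our contributions are threefold:

- We characterize identification under known transitions, and give a closed-form identification formula under unknown transitions (Theorems 1 and 2).
- We give a version of PQR that uses no anchor steps, and bound its error for every $\bar p<1$ (Theorem 3).
- We prove a phase transition at $\bar p=(1+\gamma)/2$. The optimal cost of forward simulation is $\epsilon^{-\rho+o(1)}$, where
$$\rho=2\max\left\{1,\ \frac{\bar p}{1-\bar p}\cdot\frac{1-\gamma}{1+\gamma}\right\}\tag{1}$$
(Theorem 4). Adaptively restarting the agent from visited states does not move the threshold (Theorem 5).

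## 2 Energy-Based Modeling with Deleted Anchors

The state space $\mathcal S$ is standard Borel and the action space $\mathcal A$ is finite, with at least two actions. Action $a$ has transition kernel $P_a$, which acts on bounded measurable functions. The reward $r$ is bounded. The discount factor $\gamma\in(0,1)$ and the temperature $\alpha>0$ are known. The agent follows the energy-based policy (Haarnoja et al., 2017) defined by
$$Q(s,a)=r(s,a)+\gamma P_aV(s),\qquad V(s)=\alpha\log\sum_a e^{Q(s,a)/\alpha},\qquad \pi(s,a)=e^{(Q(s,a)-V(s))/\alpha}.$$

**Assumption 1.** There are a known action $a^A$ and a known function $g$ with $r(s,a^A)=g(s)$.

We write
$$P=P_{a^A},\qquad p(s)=\pi(s,a^A),\qquad \omega=\frac{p}{1-p},\qquad f=g-\alpha\log p .$$
Since $r$ is bounded, $\pi\ge\underline\pi>0$ and $p\le\bar p<1$ for some constants. We use $D_c$ for multiplication by a function $c$.

**Lemma 1** (Hotz and Miller, 1993; Geng et al., 2020). *Under Assumption 1,*
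$$V=(I-\gamma P)^{-1}f,\qquad r(s,a)=\alpha\log\pi(s,a)+V(s)-\gamma P_aV(s).\tag{2}$$
*Conversely, every policy bounded away from zero is the energy-based policy of the reward (2), and that reward satisfies Assumption 1.*

Both directions follow by substitution into the definitions.

The ***log*** is the ordered list of records $(S_t,A_t,S_{t+1})$ with $A_t\ne a^A$. The times $t$ are not recorded. Let $X$ be the initial state or the last state of a record, and let $Y$ be the first state of the next record. Summing over the number of deleted steps, the law of $Y$ given $X$ is
$$K=\sum_{j\ge0}(D_pP)^jD_{1-p}=D_{1-p}+D_pJ,\qquad J:=PK=(I-PD_p)^{-1}PD_{1-p}.\tag{3}$$
Thus $J$ is the law of $Y$ given that at least one step was deleted. Since $K^{-1}=D_{1-p}^{-1}(I-D_pP)$, we have
$$K^{-1}=I+D_\omega(I-P).\tag{4}$$

## 3 Related Models

### 3.1 Inverse Reinforcement Learning and Dynamic Discrete Choice

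Kang et al. (2025) recover anchored rewards by empirical risk minimization. Van der Laan et al. (2025) extend PQR to affine normalizations and general function classes, and van der Laan et al. (2026) develop efficient inference. All of these use records of every action that the agent takes.

Talluri and van Ryzin (2004) handle unobserved non-purchases through a parametric static choice model. The closest dynamic model is that of Blevins (2025), in continuous time. There, inaction leaves the state unchanged, and the rate of decisions is identified through additional restrictions. We place no restriction on the bounded reward beyond Assumption 1.

### 3.2 Markov Chains Observed at Random Times

Barsotti et al. (2014) recover a transition matrix with known zeros from observations separated by unknown i.i.d. gaps. Their method uses the fact that the observed and true matrices commute. Our gaps are chosen by the agent and depend on the state, so $K$ and $P$ need not commute. Equation (4) is a form of the conservation law for stopping rules (Lovász and Winkler, 1995).

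### 3.3 Population Recovery and Broadcasting

Population recovery with erasure probability $q$ has sample exponent $2\max\{1,q/(1-q)\}$ (Polyanskiy et al., 2017; see also Moitra and Saks, 2013; De et al., 2017). This is the value of (1) at $\gamma=0$. We reduce reward estimation to a binomial deconvolution problem, and then adapt the complex-analytic method of Polyanskiy et al. to prove Theorem 4.

That method does not give a lower bound against algorithms that return to earlier states. Azarmehr et al. (2026) study such algorithms and show that adaptivity can help polynomially. For Theorem 5 we prove an adaptive version of the information bound of Evans et al. (2000) for broadcasting on trees.

## 4 Policy-$Q$-Reward Estimation from Gaps

This section gives the estimators. Section 5 analyzes them.

### 4.1 Moving-Anchor Assumption

**Assumption 2.** $P(s,\{s\})=0$ for every $s$.

This holds, for example, when a component of the state such as a price receives continuous noise. For the algorithm we assume the stronger condition that each $P(s,\cdot)$ is atomless.

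### 4.2 Policy Estimation

For atomless $P$, the event $Y\ne X$ almost surely coincides with the event that a step was deleted. By (3), it has conditional probability $p(X)$, and on this event $Y\sim J(X,\cdot)$. We therefore estimate $p$ by binary classification. A second classifier, trained on the records, estimates $\pi(s,a)/(1-p(s))$ for $a\neq a^A$.

### 4.3 $Q$-function Estimation

Let $U=PV$, so that $Q(s,a^A)=g(s)+\gamma U(s)$. No gap is known to have length one, so we cannot regress on transitions of $P$. The next lemma uses $J$ instead.

**Lemma 2.** *$U$ is the unique bounded solution of $U=\mathcal TU$, where*
$$\mathcal TU(x)=\mathbb E_{Y\sim J(x,\cdot)}\left[\frac{f(Y)}{1-p(Y)}+b(Y)U(Y)\right],\qquad b=\frac{\gamma-p}{1-p}.\tag{5}$$

The effective discount $b$ is negative wherever $p>\gamma$. If $\bar p<(1+\gamma)/2$, then $\sup|b|<1$ and $\mathcal T$ is a contraction. If $p\equiv\bar p>(1+\gamma)/2$, then $\mathcal T$ multiplies constant errors by $b<-1$, and plain fitted iteration can diverge. We therefore damp the iteration.

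### 4.4 Full Algorithm

**Algorithm 1 (Gap-PQR).** Input: the log, $\gamma,\alpha,g,\bar p$, and an iteration count $L$.

1. Estimate $\hat\pi$ as in Section 4.2, and form $\hat p,\hat f,\hat b$.
2. Set $U_0=0$ and $\eta=\min\{\frac12,\frac{1-\bar p}{1-\gamma}\}$.
3. For $k=0,\dots,L-1$, regress $\hat f(Y)/(1-\hat p(Y))+\hat b(Y)U_k(Y)$ on $X$ over the pairs with $Y\ne X$. Call the result $\phi_k$, and set $U_{k+1}=(1-\eta)U_k+\eta\phi_k$.
4. Set $\hat V=\hat f+\gamma U_L$. For each $a\ne a^A$, regress $\hat V(s')$ on $s$ over the records $(s,a,s')$. Call the result $\chi_a$.
5. Return $\hat r(s,a)=\alpha\log\hat\pi(s,a)+\hat V(s)-\gamma\chi_a(s)$.

## 5 Theoretical Analysis

A quantity is *identified* if it is the same in all admissible models that give the same law of the data. Proofs are in the Supplements.

### 5.1 Identification with Known Transitions

With known transitions, even the successor states can be dropped from the log. Let $\mu_0$ be the initial law and put
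$$\mathcal M=\{\mu_0\}\cup\{P_a(s,\cdot):s\in\mathcal S,\ a\ne a^A\}.$$
For $\mu\in\mathcal M$, the law $\nu_\mu=\mu K$ of the next logged state is observable.

**Theorem 1.** *Let $\mathcal S$ be finite, with every state reachable. Suppose that $\mu_0$ and the transitions are known, and only the pair $(s,a)$ of each record is observed. The reward fails to be identified if and only if $P$ has a recurrent class $C$ on which all nonzero restrictions $\nu_\mu|_C$, $\mu\in\mathcal M$, are proportional.*

*In particular, if $P$ is irreducible, the reward is identified unless every non-anchor action at every state resets the process to $\mu_0$.*

### 5.2 Identification and Error with Unknown Transitions

**Theorem 2.** *Suppose that the transitions are unknown, and the law of the log from each initial state is given.*

*(i) Under Assumptions 1 and 2, the policy, the transitions and the reward are identified. Specifically,*
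$$\omega(s)=(K^{-1}\mathbf 1_{\{s\}})(s)-1,\qquad P=I-D_\omega^{-1}(K^{-1}-I).$$
*Identification also holds if $P(s,\{s\})$ is any known function with values in $[0,1)$.*

*(ii) Under Assumption 1 alone, no value $r(s,a)$ with $a\ne a^A$ is identified.*

For example, suppose a two-state log gives $K=\frac15\begin{pmatrix}4&1\\3&2\end{pmatrix}$. Then $K^{-1}=\begin{pmatrix}2&-1\\-3&4\end{pmatrix}$. Under Assumption 2, the unseen action must be taken with probabilities $1/2$ and $3/4$.

We next bound the error of Algorithm 1 by the errors of its learning steps. Let $\|\cdot\|$ be the sup norm, or the $L^2(\mu)$ norm for a probability measure $\mu$.

**Assumption 3.** The operator norms of all $P^j$ and $P_a$ are at most $\kappa$. Moreover, $\sup|\log\hat\pi-\log\pi|\le\epsilon_\pi$, and each regression output is within $\epsilon_{\rm reg}$ in norm of the population regression function of its target.

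In the sup norm, $\kappa=1$. In $L^2(\mu)$, the first condition follows from the usual concentrability bounds $\mu P^j,\mu P_a\le\kappa^2\mu$.

**Theorem 3.** *Let $P$ be atomless and let Assumptions 1 and 3 hold. Put $\beta=1-\eta(1-\gamma)/2$. There is a constant $C$, depending only on $\gamma,\alpha,\underline\pi,\bar p,\sup|g|$ and $\kappa$, such that if $\epsilon_\pi\le1/C$, then*
$$\max_{a\ne a^A}\|\hat r(\cdot,a)-r(\cdot,a)\|\le C(\beta^L+\epsilon_{\rm reg}+\epsilon_\pi).$$

Thus the reward inherits the rates of the classifiers and regressions, as it does with complete data.

### 5.3 The Cost of Deletion

Accurate regression requires structure in the state space. With complete data, simulation avoids this requirement (Hotz et al., 1994). Averaging over rollouts of $P$ with geometric length evaluates (2) to accuracy $\epsilon$ at cost $O(\epsilon^{-2})$, on any state space. We ask when this remains possible.

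Fix $\gamma,\alpha,\bar p$ and $0<\underline\pi\le\min\{\bar p,1-\bar p\}$. Constants may depend on these four numbers. Consider all models with atomless transitions, $|g|\le1$, $\pi\ge\underline\pi$ and $p\le\bar p$. Given $s_0$ and $a_0\ne a^A$, the task is to estimate $r(s_0,a_0)$ within $\epsilon$, with probability at least $3/4$. We study two kinds of access.

- **Forward simulation.** The policy is given. A *call* at $(x,a)$ returns a draw from $J(x,\cdot)$ if $a=a^A$, and from $P_a(x,\cdot)$ otherwise. These are the kernels sampled by the log. Each call is made at $s_0$ or at the state returned by the preceding call.
- **Restarts.** Neither the policy nor the transitions are given. A *restart* places the agent at $s_0$ or at any state seen so far, and returns its next record.

Let $N_{\rm fw}(\epsilon)$ and $N_{\rm rs}(\epsilon)$ be the least numbers of calls and restarts that suffice for every model.

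**Theorem 4.** *As $\epsilon\to0$, $N_{\rm fw}(\epsilon)=\epsilon^{-\rho+o(1)}$, with $\rho$ given by (1). If $\bar p<(1+\gamma)/2$, then $N_{\rm fw}(\epsilon)=\Theta(\epsilon^{-2})$.*

**Theorem 5.** *We have $N_{\rm rs}(\epsilon)\le\epsilon^{-\rho+o(1)}$. Even if the policy is given, $\Omega(\epsilon^{-\rho'})$ restarts are necessary, for an exponent*
$$\rho'\ge\max\left\{2,\frac{4\bar p}{1+\gamma}\right\}$$
*that tends to infinity as $\bar p\to1$ with $\gamma$ fixed. In particular,*
$$N_{\rm rs}(\epsilon)=\epsilon^{-2+o(1)}\quad\Longleftrightarrow\quad\bar p\le\frac{1+\gamma}{2}.$$

The point at which (5) stops being a contraction is therefore an information-theoretic threshold. For $\gamma=0.9$, the exponent remains $2$ for agents that idle up to 95% of the time. At 99%, the forward-simulation exponent is $198/19\approx10.4$.

## 6 Conclusions

An anchor action can identify the reward without appearing in the data, provided that it moves the state. Its absence worsens the dimension-free exponent exactly when the idle probability can exceed $(1+\gamma)/2$. Above this threshold we have determined the exponent for forward simulation. For restarts, our upper and lower exponents do not match, and the exact value remains open.

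# Supplements

## A Theoretical Results for Identification

### A.1 Proof of Theorem 1

Every pair $(s,a)$ with $a\ne a^A$ is logged with positive probability. Hence the law of the data determines, and is determined by, the measures $\nu_\mu$ and the ratios $\pi(s,a)/(1-p(s))$. By Lemma 1, the reward is identified exactly when $\omega$ is.

By (4), $\nu_\mu=\mu K$ is equivalent to
$$\nu_\mu D_\omega(I-P)=\mu-\nu_\mu .$$
So a positive vector $\omega'$ fits the data exactly when every signed measure $\nu_\mu D_{\omega'-\omega}$ is $P$-invariant. The invariant signed measures are the linear combinations of the stationary laws $\varpi_C$ of the recurrent classes $C$.

Each state has positive mass under some $\nu_\mu$. Therefore $\omega'=\omega$ on transient states. On a recurrent class $C$, each $\nu_\mu$ is either zero or everywhere positive, because $0<p<1$. The condition on $C$ is that $\omega'-\omega$ be a multiple of $\varpi_C/\nu_\mu$ for each nonzero $\nu_\mu|_C$. A nonzero solution exists exactly when these restrictions are proportional. Small multiples of such a solution keep $\omega'$ positive.

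If $P$ is irreducible, proportionality means that all $\nu_\mu$ are equal. Since $K$ is invertible, this means that all $\mu\in\mathcal M$ are equal. ∎

### A.2 Proof of Theorem 2

From initial state $s$, the first record starts at a draw from $K(s,\cdot)$, and it starts at $s$ with positive probability. Thus the data determine $K$, and also $P_a$ and $\pi(\cdot,a)/(1-p)$ for $a\ne a^A$. These objects in turn determine the law of the log.

(i) By (4),
$$(K^{-1}\mathbf 1_{\{s\}})(s)=1+\omega(s)\big(1-P(s,\{s\})\big).$$
This gives $\omega$ and hence $\pi$. Then (4) gives $P$, and (2) gives $r$.

(ii) For $c\in(0,1)$, replace $P$ by $(1-c)I+cP$ and $\omega$ by $\omega/c$. Keep the other kernels and the ratios $\pi(\cdot,a)/(1-p)$ fixed. By (4), $K$ is unchanged, and Lemma 1 supplies a reward for the new model. As $c\to0$, its value function stays bounded while $\pi(s,a)\to0$ for $a\ne a^A$. By (2), $r(s,a)\to-\infty$. ∎

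## B Theoretical Results for Algorithm 1

### B.1 Proof of Lemma 2

By (3),
$$(I-PD_p)(I-JD_b)=I-PD_p-PD_{\gamma-p}=I-\gamma P.\tag{6}$$
Multiplying $U=\mathcal TU$ by the invertible operator $I-PD_p$ therefore gives $(I-\gamma P)U=Pf$. Its unique bounded solution is $PV$. ∎

### B.2 Auxiliary Lemma for Theorem 3

**Lemma 3.** *The operator $M=(1-\eta)I+\eta JD_b$ satisfies $\|M^k\|\le C\beta^k$.*

*Proof.* We first show that
$$|z-1+\eta|>|(z-1)q+\eta\gamma|\qquad\text{for complex }|z|\ge\beta\text{ and }q\in[0,\bar p].\tag{7}$$
If this fails, then $z-1+\eta=\zeta((z-1)q+\eta\gamma)$ for some $|\zeta|\le1$. Equivalently,
$$z=1-\eta\,\frac{1-\gamma\zeta}{1-q\zeta}.$$
This Möbius map has real coefficients and no pole in the closed unit disc. It maps that disc onto a disc, possibly a point, whose diameter has endpoints
$$1-\eta\frac{1-\gamma}{1-q}\qquad\text{and}\qquad1-\eta\frac{1+\gamma}{1+q}.$$
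Both lie in $[0,\beta)$ by the choice of $\eta$. Hence $|z|<\beta$, which proves (7).

For a bounded complex function $c$, we have $|(PD_c)^je|\le(\sup|c|)^jP^j|e|$ pointwise. The Neumann series then gives
$$\|(yI-PD_c)^{-1}\|\le\frac{\kappa}{|y|-\sup|c|}\qquad\text{when }|y|>\sup|c|.\tag{8}$$
By (6),
$$(I-PD_p)(zI-M)=(z-1+\eta)I-PD_{(z-1)p+\eta\gamma}.$$
So $zI-M$ is invertible for $|z|\ge\beta$. On the compact set $\{|z|=\beta\}\times[0,\bar p]$, the two sides of (7) differ by at least some $\delta=\delta(\gamma,\bar p)>0$. Thus $\|(zI-M)^{-1}\|\le\kappa(1+\kappa)/\delta$ for $|z|=\beta$. The lemma follows from
$$M^k=\frac1{2\pi i}\oint_{|z|=\beta}z^k(zI-M)^{-1}dz.\qquad∎$$

### B.3 Proof of Theorem 3

Let $\hat{\mathcal T}$ be (5) with $\hat p,\hat f,\hat b$ and the true $J$. Put $\Delta_k=U_k-U$. By Lemma 2,
$$\Delta_{k+1}=M\Delta_k+\eta(\phi_k-\hat{\mathcal T}U_k)+\eta(\hat{\mathcal T}U_k-\mathcal TU_k).$$
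For $\epsilon_\pi\le1$, the estimates of $f$, $1/(1-p)$ and $b$ have uniform error $O(\epsilon_\pi)$. Also $\|J\|=O(1)$ by (8), and $\|U\|=O(1)$. Lemma 3 gives
$$\|\Delta_k\|\le C_1\Big(\beta^k+\epsilon_{\rm reg}+\epsilon_\pi\big(1+\max_{j<k}\|\Delta_j\|\big)\Big).$$
If $C_1\epsilon_\pi\le1/2$, induction shows that $\|\Delta_k\|=O(1+\epsilon_{\rm reg})$ uniformly in $k$. Substituting this back gives $\|\Delta_L\|=O(\beta^L+\epsilon_{\rm reg}+\epsilon_\pi)$.

Finally, $\|\hat V-V\|\le\alpha\epsilon_\pi+\|\Delta_L\|$, and (2) gives
$$\|\hat r(\cdot,a)-r(\cdot,a)\|\le\alpha\epsilon_\pi+(1+\kappa)\|\hat V-V\|+\epsilon_{\rm reg}.\qquad∎$$

## C Theoretical Results for Theorem 4

### C.1 Extra Definitions

Let $w_k=c_0(k+1)^{-3}$, $k\ge0$, be normalized to sum to one. Consider independent trials with success probability $1-\bar p$. Let $B_t$ count the successes in $t$ trials, and let $\tau_k$ be the time of success number $k+1$. Then
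$$\mathbb P(\tau_k=t+1)=(1-\bar p)\,\mathbb P(B_t=k).\tag{9}$$
Define
$$\bar\omega=\frac{\bar p}{1-\bar p},\quad \psi(v)=\bar p+(1-\bar p)v,\quad h(u)=\frac{1+u}{1-u},\quad F_\lambda(u)=(1-u)^8e^{\lambda h(u)},$$
with $F_\lambda(1)=0$. Then $\rho=2\max\{1,\bar\omega/h(\gamma)\}$. Since $h(\psi(v))=\bar\omega+h(v)/(1-\bar p)$, we have
$$\mathbb E\,v^{B_t}=\psi(v)^t,\qquad F_\lambda(\psi(v))=(1-\bar p)^8e^{\lambda\bar\omega}F_{\lambda/(1-\bar p)}(v).\tag{10}$$

### C.2 Auxiliary Lemmas

**Lemma 4.** *If $\varphi$ is smooth on the unit circle, $\lambda$ is real with $|\lambda|\ge1$, and $k\in\mathbb Z$, then*
$$\left|\oint_{|u|=1}u^k\varphi(u)F_\lambda(u)\,du\right|\le C_\varphi|\lambda|^3w_{|k|}.$$

*Proof.* We have $h(e^{i\vartheta})=i\cot(\vartheta/2)$. For $j\le3$ and $0<|\vartheta|\le\pi$, the $j$-th derivative of $F_\lambda(e^{i\vartheta})$ is therefore $O(|\lambda|^j|\vartheta|^{8-2j})$. So this periodic function is $C^3$, with norm $O(|\lambda|^3)$. Integrate by parts three times. ∎

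**Lemma 5.** *Suppose that real numbers $d_k$ satisfy $|d_k|\le Aw_k$ and $\sum_{t\ge0}|\mathbb E\,d_{B_t}-\gamma^t|\le c\epsilon$, for a sufficiently small constant $c$. Then $N_{\rm fw}(\epsilon)=O((1+A)^2\epsilon^{-2})$.*

*Proof.* Let $Z_0=x,Z_1,\dots$ be a chain with kernel $P$. Retain each $Z_t$, $t\ge1$, independently with probability $1-p(Z_t)$. By (3) and the strong Markov property, the retained states have the law of successive anchor calls started at $x$.

Now keep each returned state $y$ with probability $(1-\bar p)/(1-p(y))$. Overall, each $Z_t$ is kept with probability $1-\bar p$, independently of the chain. Let $Y_0,Y_1,\dots$ be the kept states.

Draw $k\sim w$ and output $d_kf(Y_k)/((1-\bar p)w_k)$. This has magnitude $O(A)$. Its expected cost is at most $\sum_kw_k\mathbb E\tau_k=O(1)$. By (9), its mean is
$$\sum_{t\ge0}(\mathbb E\,d_{B_t})\,P^{t+1}f(x),$$
which is within $c\epsilon\sup|f|$ of $U(x)=\sum_t\gamma^tP^{t+1}f(x)$.

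Since $V=f+\gamma U$, we estimate (2) by applying this procedure at $s_0$ and at a draw from $P_{a_0}(s_0,\cdot)$. Average $O((1+A)^2\epsilon^{-2})$ repetitions. Chebyshev's inequality controls the error, and Markov's inequality lets us abort at ten times the expected cost. ∎

The lower bounds use *hidden chains*. These are Markov chains on pairs $(v,z)$, where $v$ is visible, $z$ lies in a countable set, and $g$ depends only on $v$. We make such a chain into a two-action model with $p\equiv\bar p$. The anchor follows the chain. The other action leads to an absorbing visible value $\bot$ with $g(\bot)=0$. Lemma 1 supplies a bounded reward, with
$$r(s_0,a_0)=G-\alpha\log\bar\omega,\qquad G:=\sum_{t\ge0}\gamma^tP^tg(s_0).$$
The next lemma realizes hidden chains by fully observed atomless models. It applies both to forward algorithms and to algorithms that may call at any state seen so far.

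**Lemma 6.** *Consider two hidden chains with the same $g$ and with $|G_+-G_-|>2\epsilon$. Suppose that, for every algorithm that makes $N$ calls and sees only visible parts, the two transcript laws have KL divergence at most $1/4$. Then $N$ calls do not suffice for the task of Section 5.3.*

*Proof.* Regard the hidden values as points of $\mathbb R/\mathbb Z$, and fix $\xi_0,\dots,\xi_{n-1}\in\mathbb R/\mathbb Z$. Whenever the chain enters $(v,z)$, draw $y$ uniformly from $[0,1)$ and let the actual state be
$$(v,\ y,\ z+\xi_{\lfloor ny\rfloor}).$$
Give the initial state a separate name $s_0$, common to both chains. For fixed $\xi$ the state determines $z$, so this is a Markov model with atomless transitions. States that encode no hidden value are sent to $\bot$.

Now draw $\xi$ uniformly. Unless two returned states share the index $\lfloor ny\rfloor$, their last two coordinates can be coupled with fresh uniform noise. The exception has probability at most $N^2/n$. By Pinsker's inequality, the two transcript laws, averaged over $\xi$, are at total variation distance at most $8^{-1/2}+2N^2/n$. For large $n$ this is less than $1/2$. Success with probability $3/4$ in every model would require distance at least $1/2$. ∎

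### C.3 Proof of Theorem 4

**Upper bound.** If $\bar p<(1+\gamma)/2$, take $d_k=((\gamma-\bar p)/(1-\bar p))^k$. By (10), $\mathbb E\,d_{B_t}=\gamma^t$. Lemma 5 applies with $A=O(1)$.

Suppose $\bar p>(1+\gamma)/2$. Let $\Gamma$ be the unit circle. The point $\gamma$ lies in the region between $\Gamma$ and $\psi(\Gamma)$, where $0<\operatorname{Re}h<\bar\omega$. The function $F_\lambda$ is holomorphic there and continuous on the closure. For $\lambda\ge1$, define
$$d_k=-\frac{1}{2\pi iF_\lambda(\gamma)}\oint_{\psi(\Gamma)}\left(\frac{u-\bar p}{1-\bar p}\right)^k\frac{F_\lambda(u)}{u-\gamma}\,du .$$
These numbers are real by conjugate symmetry. By (10) and Cauchy's formula on the region between the circles,
$$\gamma^t-\mathbb E\,d_{B_t}=\frac{1}{2\pi iF_\lambda(\gamma)}\oint_\Gamma\frac{u^tF_\lambda(u)}{u-\gamma}\,du .$$
Lemma 4 and (10) give
$$\sum_t|\gamma^t-\mathbb E\,d_{B_t}|\le C\lambda^3e^{-\lambda h(\gamma)},\qquad |d_k|\le C\lambda^3e^{\lambda(\bar\omega-h(\gamma))}w_k .$$
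Choose $\lambda\sim\log(1/\epsilon)/h(\gamma)$ so that the first bound equals $c\epsilon$. Then Lemma 5 gives cost $O(\epsilon^{-2}+e^{2\lambda\bar\omega})=\epsilon^{-\rho+o(1)}$.

At the threshold, apply this result with a slightly larger $\bar p$ and use the continuity of $\rho$.

**Lower bound.** Let $m(u)=\sum_tm_tu^t$ have real coefficients with $|m_t|\le w_t/2$. We define two hidden chains. The first step from $s_0$ draws $(t,\sigma)\in\{0,1,\dots\}\times\{-1,1\}$ with probability $(w_t\pm\sigma m_t)/2$. The chain spends $t$ steps at one visible waiting value, with $\sigma$ and the remaining time hidden. It then stays forever at a visible value with $g=\sigma$. Elsewhere $g=0$. Thus
$$G_\pm=\pm\frac{\gamma\,m(\gamma)}{1-\gamma}.$$

First take $m_t=C\epsilon w_t$, with $C$ large enough that $G_+>\epsilon$. Even revealing $(t,\sigma)$ at each anchor call at $s_0$ gives KL divergence $O(\epsilon^2)$ per call. Lemma 6 gives the bound $\Omega(\epsilon^{-2})$. This also holds for algorithms that return to earlier states.

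Next take $m=c\lambda^{-3}F_{-\lambda}$, with $\lambda\ge1$. This function is holomorphic on the unit disc and continuous on its closure. Lemma 4 gives $|m_t|\le w_t/2$ for a small constant $c$.

A forward run from $s_0$ reveals at most $\sigma$ and the number $k$ of waiting states returned. Given $t$, this number has the law of $B_t$. So $(k,\sigma)$ has probability $(\tilde w_k\pm\sigma\tilde m_k)/2$, where
$$\tilde w_k=\sum_tw_t\mathbb P(B_t=k),\qquad \tilde m_k=\sum_tm_t\mathbb P(B_t=k).$$
By (9) and Jensen's inequality,
$$\tilde w_k=\frac{c_0\,\mathbb E\tau_k^{-3}}{1-\bar p}\ge(1-\bar p)^2w_k .$$
The generating function of $\tilde m$ is $m\circ\psi$. Hence (10) and Lemma 4 give $|\tilde m_k|\le Ce^{-\lambda\bar\omega}w_k$. Also $|\tilde m_k|\le\tilde w_k/2$. Bounding KL by $\chi^2$, one run has divergence at most
$$8\sum_k\frac{\tilde m_k^2}{\tilde w_k}=O(e^{-2\lambda\bar\omega}).$$

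An algorithm with $N$ calls starts at most $N$ runs. Choose $\lambda\sim\log(1/\epsilon)/h(\gamma)$ so that $G_+=2\epsilon$. Lemma 6 gives
$$N_{\rm fw}(\epsilon)=\Omega(e^{2\lambda\bar\omega}),\qquad e^{2\lambda\bar\omega}=\epsilon^{-2\bar\omega/h(\gamma)+o(1)}.\qquad∎$$

## D Theoretical Results for Theorem 5

### D.1 Auxiliary Lemmas

**Lemma 7.** *Let $\mathsf P_+,\mathsf P_-$ be positive distributions on a finite set. For $\theta\in[-1,1]$, put $\mathsf Q_\pm=\frac{1\pm\theta}2\mathsf P_++\frac{1\mp\theta}2\mathsf P_-$. Then*
$$\mathrm{KL}(\mathsf Q_+\|\mathsf Q_-)\le\theta^2\left[\tfrac{1+\theta}2\,\mathrm{KL}(\mathsf P_+\|\mathsf P_-)+\tfrac{1-\theta}2\,\mathrm{KL}(\mathsf P_-\|\mathsf P_+)\right].$$

*Proof.* Write $\mathsf P_\pm=(1\pm x)\bar{\mathsf P}$, so that $|x|<1$ and $\bar{\mathbb E}x=0$. Let
$$\ell(x)=(1+x)\operatorname{artanh}x-x=\sum_{j\ge1}\left(\frac{x^{2j}}{2j-1}+\frac{x^{2j+1}}{2j+1}\right).$$
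The three divergences are, in order, $2\bar{\mathbb E}\ell(\theta x)$, $2\bar{\mathbb E}\ell(x)$ and $2\bar{\mathbb E}\ell(-x)$. The right side of the claim minus the left side is therefore
$$2\,\bar{\mathbb E}\sum_{j\ge1}(\theta^2-\theta^{2j})\,x^{2j}\left(\frac1{2j-1}+\frac{\theta x}{2j+1}\right)\ge0.\qquad∎$$

**Lemma 8.** *Give the root of a finite tree the sign $\pm1$. Each edge $e$ multiplies the sign by an independent random sign with mean $\theta_e$. Some leaves carry a mark, which independently equals the sign of the leaf with probability $3/4$. Let $\theta_l$ be the product of the $\theta_e$ on the path to leaf $l$. For any adaptive rule for reading marks, the transcript laws satisfy*
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\mathbb E_+\sum_{l\text{ read}}\theta_l^2,$$
*and likewise with the two signs exchanged.*

*Proof.* By conditioning on its randomness, we may assume that the rule is deterministic. We use induction on the height. For a single marked leaf, the divergence is $\frac12\log3\le1$ if the mark is read and zero otherwise.

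Given the root sign, the subtrees of its children are independent. So the probability of a transcript is $\prod_cL_c^\pm$, where $L_c^\pm$ is the probability of the values read in the subtree of child $c$. Hence
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=\sum_c\mathbb E_+\log\frac{L_c^+}{L_c^-}.$$
Fix $c$ and condition on all marks outside its subtree. Under $\mathbb P_+$, this does not change the law of the subtree. The rule now induces a deterministic adaptive rule on the subtree. Let $\mathsf P_\pm$ be its transcript laws given the sign of $c$.

Then $L_c^\pm$ are the mixtures $\mathsf Q_\pm$ of Lemma 7, with $\theta$ the mean on the edge to $c$. Lemma 7 and the induction hypothesis bound the conditional expectation of $\log(L_c^+/L_c^-)$ by that of $\sum\theta_l^2$, taken over the leaves read in this subtree. Average over the outside marks and sum over $c$. ∎

### D.2 Proof of Theorem 5

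**Upper bound.** We implement the algorithm of Lemma 5 with restarts, replacing $\bar p$ by any $p'\in(\bar p,1)$.

A restart at $y$ gives a record that starts elsewhere with probability $p(y)$. It then supplies a draw from $J(y,\cdot)$. A restart at $s_0$ gives a record that starts with $(s_0,a_0)$ with probability $\pi(s_0,a_0)$. It then supplies a draw from $P_{a_0}(s_0,\cdot)$. So each call costs at most $1/\underline\pi$ restarts on average, and we can toss coins with these two biases.

For a coin of bias $q\ge\underline\pi$, let $n$ count the failures before the first success. Then $\sum_{j=1}^n1/j$ has mean $\sum_{j\ge1}(1-q)^j/j=-\log q$, and its variance is bounded. We use independent copies of this estimate for the logarithms.

To thin at $y$, let $\bar n$ be the average of $k$ geometric waiting times with mean $1/(1-p(y))$. Keep $y$ with probability $\min\{1,(1-p')\bar n\}$. Since $p'>\bar p$, a Chernoff bound shows that the overall probability is within $O(e^{-ck})$ of $(1-p')/(1-p(y))$. With $k=O(\log(1/\epsilon))$, all thinning decisions can be coupled with the exact ones with probability $1-o(1)$. Letting $p'\downarrow\bar p$ gives the exponent $\rho$.

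**Reduction for the lower bounds.** Given the policy, a restart can be simulated by two calls. It therefore suffices to consider algorithms that make $N$ calls at any states seen so far. Section C.3 already gives $\Omega(\epsilon^{-2})$.

Regard the answers to repeated anchor calls at a state as its children. Sample in advance the tree with $N$ children per node and depth $N$. In both constructions below, the hidden part is a sign, and $s_0$ has position $0$ and sign $\pm1$. The positions in the tree have the same law under both hypotheses. We condition on them and reveal them. Each call reads at most one mark.

**The exponent $4\bar p/(1+\gamma)$.** Positions lie in $[0,T)$. An anchor step adds an independent exponential variable with mean one. If the result is below $T$, the sign flips. Otherwise the chain stops at a visible mark, which equals the current sign with probability $3/4$. It keeps this mark forever, so we treat stopped states as leaves. The function $g$ equals the mark at stopped states and is zero elsewhere.

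The number $n$ of flips is Poisson with mean $T$. Hence
$$G_\pm=\pm\frac{\gamma\,\mathbb E(-\gamma)^n}{2(1-\gamma)}=\pm\frac{\gamma\,e^{-(1+\gamma)T}}{2(1-\gamma)}.$$

Consider a call at position $t$. The later positions form a Poisson process. It splits into independent processes of deleted points, with rate $\bar p$, and retained points, with rate $1-\bar p$. If the call returns $t'<T$, the sign flips once at $t'$ and once at each deleted point in $(t,t')$. The edge therefore has mean $-e^{-2\bar p(t'-t)}$. If the call returns a stopped state, the edge has mean $e^{-2\bar p(T-t)}$.

Along every path to a mark, these means multiply to $\pm e^{-2\bar pT}$. Lemma 8 bounds the divergence by $Ne^{-4\bar pT}$. Choose $T$ so that $G_+=2\epsilon$. Lemma 6 gives $N=\Omega(\epsilon^{-4\bar p/(1+\gamma)})$.

**An unbounded exponent.** Suppose $\bar p>\gamma$, and let positions be integers. An anchor step does one of the following:

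- With probability $4^{-j}$, for $j\ge1$, it moves by $+j$ and multiplies the sign by a random sign with mean $-\bar p^{\,j-1}$.
- With probability $4/9$ it moves by $-1$, and with probability $2/9$ it moves by $0$. In both cases it multiplies the sign by a fair sign.

Each time the chain is at the integer position $T\ge1$, it displays a fresh mark that equals its sign with probability $3/4$. Again $g$ is the mark, and is zero elsewhere.

For one step, the expectation of the sign multiplier times $x^{\text{increment}}$ is $\Phi(x)=-x/(4-\bar px)$. A call takes a geometric number of steps, so its corresponding expectation is
$$\frac{(1-\bar p)\Phi(x)}{1-\bar p\,\Phi(x)}=-\frac{(1-\bar p)x}{4}.$$
A call has increment $1$ with probability $(1-\bar p)\Lambda$, where
$$\Lambda=\sum_{n\ge1}\bar p^{\,n-1}\,\mathbb P(\text{the first }n\text{ increments sum to }1).$$
Thus edges with increment $1$ have mean $-1/(4\Lambda)$, and all other edges have mean zero.

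The marks below zero-mean edges are jointly independent of the root sign and of the other marks, so we may condition on them. The remaining marks are at depth exactly $T$. Lemma 8 bounds the divergence by $N(4\Lambda)^{-2T}$.

On the other hand, writing $[x^T]$ for the coefficient of $x^T$,
$$|G_\pm|=\frac12\left|[x^T]\frac1{1-\gamma\Phi(x)}\right|=\frac\gamma8\left(\frac{\bar p-\gamma}4\right)^{T-1},\qquad G_-=-G_+ .$$
Take the largest $T$ with $|G_\pm|>\epsilon$. Lemma 6 gives the exponent
$$\frac{2\log(4\Lambda)}{\log\big(4/(\bar p-\gamma)\big)}.$$
The increments have mean $\sum_jj4^{-j}-4/9=0$ and finite variance. The walk is irreducible and hence recurrent on $\mathbb Z$. Therefore $\Lambda\to\infty$ as $\bar p\to1$, and this exponent tends to infinity.

Let $\rho'$ be the largest of the lower-bound exponents obtained. If $\bar p\le(1+\gamma)/2$, then $\rho=2$. If $\bar p>(1+\gamma)/2$, then $\rho'\ge4\bar p/(1+\gamma)>2$. This proves the stated equivalence. ∎
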